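\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,geometry,algorithm,algorithmic}
\usepackage[square]{natbib}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exm}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\title{Variable ordering and the complexity of sequential Monte Carlo for Gaussian orthant probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Geweke-Hajivassiliou-Keane (GHK) simulator and its sequential Monte Carlo (SMC) version compute the probability that a Gaussian vector lies in a box by adding one variable at a time. We determine what the order of the variables can achieve. Let $1/\kappa$ be the smallest eigenvalue of the correlation matrix. We give an ordering, built backwards, under which every incremental weight has relative second moment at most $e^{C\kappa}$, in every dimension $d$ and for every box, however improbable. The exponent is optimal up to the value of $C$. SMC with Gibbs moves then attains relative error $\varepsilon$ with $\mathcal{O}(e^{C\kappa}d/\varepsilon^2)$ particles, in a time which is polynomial in $d$ and does not depend on the box.

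Both the ordering and the moves are needed. With the usual rule, hardest variable first, SMC requires exponentially many particles on some well-conditioned centered orthants, even if its moves are perfect. Without moves, all orderings can fail. We also treat nearly singular covariances and symmetric boxes.
\end{abstract}

\section{Introduction}
The likelihood of a multivariate, panel or spatial probit model is the probability that a Gaussian vector belongs to a product of intervals. So are the evidence of a probit Gaussian process classifier and the level of a simultaneous confidence band. The dimension grows with the amount of data and the probability is often tiny, so it is the relative error that must be controlled.

The quantity to be computed is
\begin{equation}\label{eq:Z}
Z=\PP(X\in B),\qquad X\sim\mathcal{N}(0,\Sigma),\qquad B=\prod_{j=1}^d[a_j,b_j],
\end{equation}
where $\Sigma$ is positive definite and $-\infty\le a_j<b_j\le\infty$.

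Two groups of Monte Carlo methods are available. The first consists of annealing schemes for volumes and log-concave integrals \citep{LV06,CV18,LPST26}, which have polynomial guarantees. The second, which is the one in common use in statistics, integrates the variables one after the other. Its basic member is the GHK simulator \citep{Geweke91,Genz92,HMR96}. \citet{Ridgway16} showed on an autoregressive example that the GHK weights degenerate as $d$ grows. He added resampling and Markov moves, and reported that the resulting SMC algorithm is stable in dimensions where GHK collapses. His evidence for this stability is numerical. \citet{Botev17} added an exponential tilt, and proved that the relative error stays bounded when $d$ and $\Sigma$ are fixed and the thresholds go to infinity along a ray.

General bounds for SMC samplers \citep{MMS23,MMS25,LCV26} do not settle the question for Ridgway's algorithm. They assume that successive targets are close, and here there is no step size with which to enforce this: each constraint enters whole. \citet{MMS25} note the same obstacle for data tempering. The only freedom is the order of the variables. The standard choice is the heuristic of \citet{GGE94}, used in various forms by \citet{GB09}, \citet{Ridgway16}, \citet{Botev17} and \citet{CK23}. We know of no earlier guarantee for it, or for any other ordering, that is uniform over boxes.

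In this paper we prove that this freedom is enough. For every covariance and every box, a backward elimination rule makes the relative second moment of each GHK weight at most $e^{C\kappa}$, where $1/\kappa$ is the smallest eigenvalue of the correlation matrix (Theorem \ref{thm:main}). The bound does not involve the dimension, the thresholds, the value of $Z$ or the largest eigenvalue, and no ordering can improve the order of its exponent. It follows that a number of particles linear in $d$ suffices, without any Markov structure (Theorem \ref{thm:smc}). The standard ordering has no such property (Proposition \ref{prop:gge}). These are results about the GHK family of algorithms; we do not claim a running time below that of the best annealing schemes.

Section \ref{sec:ghk} recalls the algorithms. Section \ref{sec:order} studies the ordering, and Section \ref{sec:moves} the moves and the total cost. Section \ref{sec:ext} gives extensions and Section \ref{sec:ccl} concludes. The proofs are in the appendices.

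\paragraph{Notations}
For $S\subset 1:d=\{1,\dots,d\}$ we write $x_S$, $B_S$ and $\Sigma_S$ for the corresponding subvector, box and principal submatrix, and $\pi_S$ for the law of $X_S$ given $X_S\in B_S$. The integral of $f$ under $\nu$ is $\nu(f)$ or $\E_\nu f$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $\preceq$ is the order on symmetric matrices. The standard Gaussian cdf is $\Phi$, and $\one$ is a vector of ones. The letters $c,C$ denote positive universal constants.

\section{The GHK simulator and its SMC version}\label{sec:ghk}
Let $\kappa\ge1$ be the inverse of the smallest eigenvalue of the correlation matrix of $X$, and let $\Lambda\le\kappa d$ be the condition number of that matrix. Rescaling the coordinates changes neither $Z$ nor the weights defined below. In the algorithms we therefore take $\Sigma$ to be $\kappa$ times the correlation matrix. Then, for every $S$,
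\begin{equation}\label{eq:norm}
I\preceq\Sigma_S\preceq\Lambda I,\qquad \Sigma_{jj}\le\kappa .
\end{equation}

\begin{exm}
If $X$ is the sum of an arbitrary Gaussian vector and of independent noises $\xi_j$, as in probit regression and classification, then $\kappa\le\max_j\Var X_j/\Var\xi_j$. For a stationary AR(1) process with coefficient $\varrho$ we have $\kappa\le(1+|\varrho|)/(1-|\varrho|)$. Adding random effects of bounded variance keeps $\kappa$ bounded, although $\Lambda$ may then be of order $d$.
\end{exm}

Given a permutation $\sigma$, put $S_t=\{\sigma(1),\dots,\sigma(t)\}$ and $\pi_t=\pi_{S_t}$. The $t$-th weight is
\[
w_t(x)=\PP\big(a_{\sigma(t)}\le X_{\sigma(t)}\le b_{\sigma(t)}\,\big|\,X_{S_{t-1}}=x\big),
\]
a difference of two values of $\Phi$. Let $q_t(\cdot|x)$ be the conditional law of $X_{\sigma(t)}$, truncated to its interval. With $p_t=\pi_{t-1}(w_t)$ we have $\pi_t=(w_t/p_t)\,\pi_{t-1}\otimes q_t$ and $Z=\prod_tp_t$.

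The GHK simulator averages $\prod_tw_t$ over $M$ independent draws from $q_1\otimes\dots\otimes q_d$. Algorithm \ref{alg:smc} is the SMC method of \citet{Ridgway16}, in the version which resamples at every step.

\begin{algorithm}[H]
\caption{SMC with GHK proposals}\label{alg:smc}
\begin{algorithmic}
\STATE \underline{Input}: an ordering $\sigma$, integers $M$ and $N$, kernels $P_t$ leaving $\pi_t$ invariant
\STATE Start from $M$ empty vectors $x^1,\dots,x^M$
\FOR{$t\in1:d$}
\STATE \underline{Weight}: $\hat p_t\leftarrow M^{-1}\sum_mw_t(x^m)$
\STATE \underline{Resample}: draw $M$ particles independently, with probabilities proportional to $w_t(x^m)$
\STATE \underline{Extend}: append to each particle $x^m$ a draw from $q_t(\cdot|x^m)$
\STATE \underline{Move}: apply $N$ steps of $P_t$ to each particle, independently
\ENDFOR
\RETURN $\hat Z=\prod_t\hat p_t$ and the particles
\end{algorithmic}
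\end{algorithm}

The estimator is unbiased \citep{DM04}. We say that the moves are \emph{perfect} if they replace the particles by fresh independent draws from $\pi_t$. In that case
\begin{equation}\label{eq:ideal}
\frac{\E\hat Z^2}{Z^2}=\prod_{t=1}^d\Big(1+\frac{L_t-1}{M}\Big),\qquad L_t=\frac{\pi_{t-1}(w_t^2)}{\pi_{t-1}(w_t)^2}.
\end{equation}
We measure the quality of an ordering by $L(\sigma)=\max_tL_t$.

\section{Variable ordering}\label{sec:order}
\subsection{Hardest variable first}
The rule of \citet{GGE94} works forwards. It selects the variable whose interval has the smallest conditional probability, fixes it at its truncated conditional mean, and repeats. Ties go to the smallest index. The rule can be misled in two ways. First, a constraint which looks hard may become irrelevant once the others are imposed.

\begin{exm}\label{ex:three}
Let $X_2,X_3,\xi$ be independent standard Gaussians and $X_1=0.6(X_2+X_3)+\sqrt{0.28}\,\xi$. Take the constraints $X_1\ge1.1\gamma$, $X_2\ge\gamma$, $X_3\ge\gamma$. The rule starts with $X_1$, which is then drawn near $1.1\gamma$, whereas the target puts it near $1.2\gamma$. For large $\gamma$ we have $L(\sigma)\ge e^{c\gamma^2}$, and the GHK simulator satisfies $\PP(\hat Z\ge Z/2)\le(M+2)e^{-c\gamma^2}$ (Appendix \ref{app:lower}).
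\end{exm}

Second, the errors made by plugging in means add up, so that a hard constraint may look easy. This does not require large thresholds.

\begin{prop}\label{prop:gge}
For every large odd $d$ there is a covariance matrix with $\Lambda\le C$ such that, for $B=[0,\infty)^d$, the ordering of \citet{GGE94} has $L(\sigma)\ge e^{cd}$. With this ordering and perfect moves, Algorithm \ref{alg:smc} satisfies
\[
\PP\big(\hat Z>e^{-cd}Z\big)\le(M+1)e^{-cd}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\subsection{Backward elimination}
We choose the last variable first. Let $S$ be the set of variables not yet placed, let $Q=\Sigma_S^{-1}$, and let $m$ be the mean of $\pi_S$. We call $\mu=Qm$ the vector of \emph{forces}. Its $j$-th entry measures how strongly the $j$-th constraint pushes on the distribution.

Geometry suggests which variable to remove. Write $\Sigma_S$ as the Gram matrix of vectors $g_j$, and think of an orthant far in the tail with all constraints active. The forces are then essentially Lagrange multipliers, and the most likely point is $\sum_j\mu_jg_j$, which lies in the cone spanned by the $g_j$. Removing variable $i$ projects this point on the span of the other vectors, at distance $\mu_i/\sqrt{Q_{ii}}$. If the projection leaves the cone, some constraint is released and the distribution jumps. But the projection on the \emph{nearest} facet always stays in the cone. Algorithm \ref{alg:order} applies this idea with a safety margin $K$.

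\begin{algorithm}[H]
\caption{Backward elimination}\label{alg:order}
\begin{algorithmic}
\STATE \underline{Input}: $\Sigma$ normalized as in \eqref{eq:norm}, $B$, a constant $K$. Set $S\leftarrow1:d$
\FOR{$t=d,d-1,\dots,1$}
\STATE Set $Q\leftarrow\Sigma_S^{-1}$ and obtain $\hat\mu$ with $\max_{j\in S}|\hat\mu_j-\mu_j|\le2$
\STATE $\sigma(t)\leftarrow\arg\min_{j\in S}\,(|\hat\mu_j|-K)/\sqrt{Q_{jj}}$, \quad $S\leftarrow S\setminus\{\sigma(t)\}$
\ENDFOR
\RETURN $\sigma$
\end{algorithmic}
\end{algorithm}

Only crude estimates of the forces are required. Section \ref{sec:moves} obtains them from a logarithmic number of pilot chains.

\begin{thm}\label{thm:main}
There is a universal constant $K_0$ such that, for every $K\ge K_0+3$, every dimension, every covariance matrix and every box, Algorithm \ref{alg:order} returns an ordering with
\[
L(\sigma)\le\exp(2K^2\kappa).
\]
\end{thm}
\begin{proof}
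See Appendix \ref{app:main}.
\end{proof}

The main step of the proof is an inequality for truncated Gaussians (Lemma \ref{lem:laplace}). When all the forces exceed a constant, the centered log-Laplace transform is bounded, up to a constant factor, by that of independent exponential variables whose rates are the forces. The bound holds for all tilts which stay below these rates by a fixed additive margin, and the nearest facet rule needs that whole range.

\begin{rmk}
We take $K_0=32\psi^{1/4}$, where $\psi$ is the constant in the Kannan-Lov\'asz-Simonovits inequality \eqref{eq:kls}, now known to be universal \citep{BKL26}. With the earlier estimate $\psi\le C\log d$ of \citet{Klartag23}, the same proof gives $L(\sigma)\le\exp(C\kappa\sqrt{\log d})$, which is $d^{o(1)}$ for fixed $\kappa$.
\end{rmk}

The exponential dependence on $\kappa$ cannot be avoided.

\begin{prop}\label{prop:sharp}
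For all $d\ge2$ and $\kappa\ge2$ there are a covariance matrix with this value of $\kappa$ and an orthant such that every ordering satisfies
\[
\log L(\sigma)\ge\frac{d}{11}\log\Big(1+\frac\kappa d\Big).
\]
In particular $L(\sigma)\ge e^{c\kappa}$ whenever $d\ge\kappa$.
\end{prop}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\section{Move steps and complexity}\label{sec:moves}
\subsection{A Gibbs sampler}
We use a two-block Gibbs sampler of the type introduced by \citet{AC93}. For $Q=\Sigma_S^{-1}$, write $I-Q=AA^\top$, which is possible by \eqref{eq:norm}. One step of the kernel $P_S$ from $x$ draws
\[
\zeta\sim\mathcal{N}(A^\top x,I),\qquad\text{then}\qquad x'_j\sim\mathcal{N}\big((A\zeta)_j,1\big)\text{ truncated to }[a_j,b_j],
\]
independently over $j$. These are the conditionals of the density proportional to $\exp(-\frac12|x|^2+x^\top A\zeta-\frac12|\zeta|^2)$ on $\{x\in B_S\}$, whose first marginal is $\pi_S$. We take $P_t=P_{S_t}$. In counting operations we give unit cost to arithmetic, to $\Phi$ and $\Phi^{-1}$, and to a uniform draw. One step then costs $\mathcal{O}(d^2)$.

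\begin{thm}\label{thm:smc}
Let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:order} can be carried out, with probability at least $1-\delta$, by solving $d$ box-constrained convex quadratic programs and performing $\mathcal{O}(d^4+\Lambda d^3\log(2\Lambda d)\log(2d/\delta))$ further operations.
\item[(b)] Suppose that $L(\sigma)\le L$, and run Algorithm \ref{alg:smc} with
\[
M\ge\frac{12Ld}{\delta\varepsilon^2},\qquad N\ge1+\Lambda\log\frac{6Md\sqrt{\kappa d}}{\delta}.
\]
Then $\PP(|\hat Z/Z-1|>\varepsilon)\le\delta$. The joint law of the final particles is within $\delta$, in total variation, of that of $M$ independent draws from the truncated Gaussian.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:smc}.
\end{proof}

At a fixed confidence level, Theorems \ref{thm:main} and \ref{thm:smc} give $\mathcal{O}(e^{C\kappa}d/\varepsilon^2)$ particles and, apart from the quadratic programs,
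\[
\mathcal{O}\big(e^{C\kappa}\Lambda\,d^4\varepsilon^{-2}\log(2d/\varepsilon)\big)
\]
operations, whatever the box. The estimator remains unbiased if the pilot run fails.

\subsection{The moves cannot be dropped}
By a \emph{particle filter} we mean the GHK simulator with any number of conditionally unbiased resampling steps, possibly adaptive, and no moves.

\begin{prop}\label{prop:nomove}
Let $\Sigma=(I+\one\one^\top)/2$ with $d\ge2$, so that $\kappa=2$, and let $B=[\gamma,\infty)^d$ with $\gamma$ large enough in terms of $d$. For every ordering, every particle filter with $M$ particles satisfies
\[
\PP(\hat Z\ge Z/2)\le Me^{-d/20}+1/5 .
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\section{Extensions}\label{sec:ext}
\subsection{Nearly singular covariances}
When $\kappa$ is much larger than $d$, a better bound is obtained by using the mode in place of the mean. The \emph{mode rule} computes the minimizer $x^*$ of $x^\top Qx$ on $B_S$, sets $\lambda=Qx^*$, and places last the variable which minimizes $|\lambda_j|/\sqrt{Q_{jj}}$. It is deterministic and has no tuning parameter.

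\begin{prop}\label{prop:mode}
For every covariance matrix and every box, the mode rule gives $L(\sigma)\le11(2\kappa)^{2(d-1)}$.
\end{prop}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

Let $L^*(d,\kappa)$ be the supremum of $\min_\sigma L(\sigma)$ over all problems \eqref{eq:Z} with given $d$ and $\kappa$. For $d,\kappa\ge2$ we have thus shown that
\[
c\,d\log(1+\kappa/d)\le\log L^*(d,\kappa)\le C\min(\kappa,\,d\log\kappa).
\]
The two sides have the same order when $\kappa\le d$ and when $\kappa\ge d^2$.

Reordering also removes the failure of the plain GHK simulator seen in Example \ref{ex:three}. \citet[Theorem 4.2]{Botev17} showed that such failures occur along rays when a sign condition on the Cholesky factor is violated.

\begin{cor}\label{cor:ghk}
The GHK simulator satisfies $\E|\hat Z/Z-1|\le3L(\sigma)M^{-2^{-d-1}}$. Hence, for any fixed $\Sigma$, under the mode rule its relative error tends to zero uniformly over all boxes as $M\to\infty$.
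\end{cor}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\subsection{Symmetric boxes}
Two-sided multiple comparisons and small ball probabilities lead to boxes with $a_j=-b_j$. For these no assumption on the covariance is needed.

\begin{prop}\label{prop:sym}
Let $B=\prod_j[-b_j,b_j]$ be bounded. At each stage place last the variable which maximizes $b_j^2Q_{jj}$. Then, for every covariance matrix, $w_t\le2d\,p_t$ everywhere. In particular $L(\sigma)\le2d$.
\end{prop}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

This rule is Cholesky pivoting applied to the scaled precision matrix. Pivoting on the inverse is a known device in rank-revealing factorizations \citep{CI94}.

\section{Conclusion}\label{sec:ccl}
When the correlation matrix has its smallest eigenvalue bounded below, SMC with GHK proposals computes every orthant probability with a number of particles linear in the dimension, provided that the variables are ordered backwards. The order and the moves each make the difference between polynomial and exponential cost.

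The constants in the proof are far too large to serve for tuning, and we have not compared the orderings numerically. Our complexity bound concerns the two-block Gibbs sampler. It does not cover the coordinatewise sampler in Cholesky coordinates used by \citet{Ridgway16}, although Theorem \ref{thm:main} itself does not depend on the moves. Finally, we do not know whether a polynomial bound on $L(\sigma)$ holds for fields such as the random walk, where $\kappa$ is large but the partial correlations are square summable.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Known inequalities}
A \emph{truncated Gaussian with precision $Q$} is a law $\nu$ with density proportional to $\exp(-\frac12x^\top Qx+u^\top x)$ on a box, with $Q$ positive definite. If $m$ is its mean, its force and its centered log-Laplace transform are
\[
\mu=Qm-u,\qquad\Psi_\nu(z)=\log\E_\nu e^{z^\top(x-m)}\ge0 .
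\]
We use three known results.

\begin{itemize}
\item The Brascamp-Lieb inequality \citep[Theorem 5.1]{BL76}: for every vector $\ell$,
\begin{equation}\label{eq:bl}
\Var_\nu(\ell^\top x)\le\ell^\top Q^{-1}\ell,\qquad\E_\nu\big(\ell^\top(x-m)\big)^4\le3(\ell^\top Q^{-1}\ell)^2 .
\end{equation}
Applied to the exponential tilts of $\nu$, it gives $\nabla^2\Psi_\nu\preceq Q^{-1}$ everywhere.
\item The Bakry-\'Emery logarithmic Sobolev inequality on a convex set \citep{BL00}: if $\dd\nu'=e^g\dd\nu$ is a probability measure with $g$ smooth, then
\begin{equation}\label{eq:lsi}
\KL(\nu'\|\nu)\le\tfrac12\E_{\nu'}\big[\nabla g^\top Q^{-1}\nabla g\big].
\end{equation}
\item The Kannan-Lov\'asz-Simonovits inequality \citep[Theorem 1.1]{BKL26}: there is a universal $\psi\ge1$ such that, for every log-concave probability measure $\nu$ and every Lipschitz function $F$,
\begin{equation}\label{eq:kls}
\Var_\nu F\le\psi\,\|\Cov(\nu)\|\,\E_\nu|\nabla F|^2 .
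\end{equation}
\end{itemize}
We set $K_0=32\psi^{1/4}$.

Let $f_j$ be the $j$-th marginal density of $\nu$, with $f_j(\pm\infty)=0$. Integration by parts gives $\mu_j=f_j(a_j)-f_j(b_j)$. Suppose that $\mu_j>0$. Then $a_j$ is finite and $f_j(a_j)\ge\mu_j$. Since $f_j$ is log-concave, its hazard rate is nondecreasing, so $x_j-a_j$ is stochastically smaller than an exponential variable of rate $\mu_j$. Thus
\begin{equation}\label{eq:wall}
0\le m_j-a_j\le1/|\mu_j|,\qquad\Var_\nu x_j\le2/\mu_j^2 .
\end{equation}
If $\mu_j<0$, then $b_j$ is finite and the same holds with $b_j-m_j$ in place of $m_j-a_j$.

\subsection{Truncated Gaussians with large forces}
\begin{lem}\label{lem:cov}
If $Q\preceq I$ and $|\mu_j|\ge K_0$ for all $j$, then $\Cov(\nu)\preceq32\operatorname{diag}(\mu_j^{-2})\preceq I/32$.
\end{lem}
\begin{proof}
Given the other coordinates, $x_j$ follows a one-dimensional truncated Gaussian with precision $Q_{jj}$. Let $\bar x_j$, $v_j$ and $g_j$ be its mean, variance and force. By \eqref{eq:wall} and \eqref{eq:bl}, $g_j^2v_j\le2$ and $v_j\le1/Q_{jj}$. Hence
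\[
|\mu_j|\sqrt{v_j}\le\sqrt2+|g_j-\mu_j|/\sqrt{Q_{jj}} .
\]
Now $g_j-\mu_j$ is a conditional expectation of $(Q(x-m))_j$, so its $L^4$ norm is at most $3^{1/4}\sqrt{Q_{jj}}$ by \eqref{eq:bl}. As $(\sqrt2+3^{1/4})^2<8$, we obtain
\begin{equation}\label{eq:v}
\E v_j\le(\E v_j^2)^{1/2}\le8/\mu_j^2 .
\end{equation}

Fix $\theta$, and put $f=\theta^\top x$ and $F=\sum_j\theta_j\bar x_j$. Since $f-\theta_jx_j$ does not depend on $x_j$, we have $\Cov(x_j-\bar x_j,f)=\theta_j\E v_j$. Therefore $\Var f=\sum_j\theta_j^2\E v_j+\Cov(F,f)$, which implies
\[
\Var f\le2\sum_j\theta_j^2\E v_j+\Var F .
\]
For $k\ne j$ we have $\partial_k\bar x_j=-Q_{jk}v_j$. So $\nabla F=-(Q-\operatorname{diag}Q)(\theta_jv_j)_j$, and $\|Q-\operatorname{diag}Q\|\le1$ because both matrices lie between $0$ and $I$. Write $V=\Cov(\nu)$. From \eqref{eq:kls} and \eqref{eq:v},
\begin{equation}\label{eq:boot}
\theta^\top V\theta\le\Big(16+\frac{64\psi\|V\|}{K_0^2}\Big)\sum_j\frac{\theta_j^2}{\mu_j^2}.
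\end{equation}
Taking the supremum over unit vectors gives $\|V\|\le16/K_0^2+\|V\|/2$, that is $\|V\|\le32/K_0^2$. The bracket in \eqref{eq:boot} is then at most $32$.
\end{proof}

To pass from the covariance to the Laplace transform we need a path of tilts along which all the forces remain large. A straight line of tilts need not have this property, so we move the forces along a straight line instead.

\begin{lem}\label{lem:laplace}
Suppose that $Q\preceq I$ and $|\theta_j|\le|\mu_j|-K_0$ for all $j$. Then, for every vector $\eta$,
\[
\Psi_\nu(\theta+\eta)\le64\sum_j\frac{\theta_j^2}{\mu_j^2-\theta_j^2}+\frac12\eta^\top Q^{-1}\eta .
\]
\end{lem}
\begin{proof}
The tilt of $\nu$ by $e^{z^\top x}$ is a truncated Gaussian with precision $Q$, covariance $V(z)=\nabla^2\Psi_\nu(z)$ and force $\mu+Q\nabla\Psi_\nu(z)-z$. On the open set $\{\|V(z)\|<1\}$, which contains $0$ by Lemma \ref{lem:cov}, consider the equation
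\[
\dot z_t=(I-QV(z_t))^{-1}\theta,\qquad z_0=0 .
\]
Along a solution the force equals $\mu-t\theta$. For $t\le1$ Lemma \ref{lem:cov} applies, so $\|V(z_t)\|\le1/32$ and $|\dot z_t|\le2|\theta|$. The solution stays in a compact subset of the domain, and so it exists on $[0,1]$.

Put $D_t=\nabla\Psi_\nu(z_t)$. Then $z_t=t\theta+QD_t$ and $\dot D_t=(V(z_t)^{-1}-Q)^{-1}\theta$. The function $G(t)=\Psi_\nu(z_t)-\frac12D_t^\top QD_t$ satisfies $G'(t)=\theta^\top D_t$ and $G(0)=G'(0)=0$. Let $r_j=|\theta_j/\mu_j|$. Since $Q\preceq\frac12V(z_t)^{-1}$, Lemma \ref{lem:cov} gives
\[
G''(t)\le2\theta^\top V(z_t)\theta\le64\sum_j\frac{r_j^2}{(1-tr_j)^2}.
\]
Integrating against $1-t$,
\[
G(1)\le64\sum_j\big(-\log(1-r_j)-r_j\big)\le64\sum_j\frac{r_j^2}{1-r_j^2}.
\]
Finally $\theta+\eta=z_1+(\eta-QD_1)$. Using $\nabla^2\Psi_\nu\preceq Q^{-1}$,
\begin{align*}
\Psi_\nu(\theta+\eta)&\le\Psi_\nu(z_1)+D_1^\top(\eta-QD_1)+\tfrac12(\eta-QD_1)^\top Q^{-1}(\eta-QD_1)\\
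&=G(1)+\tfrac12\eta^\top Q^{-1}\eta .
\end{align*}
\end{proof}

\subsection{Linearizing the weight}\label{app:lin}
The first weight is constant, so $L_1=1$. Fix a set $S$ with at least two elements and the variable $i\in S$ which is placed last. Let $S'=S\setminus\{i\}$ and
\[
Q=\Sigma_S^{-1},\qquad Q'=\Sigma_{S'}^{-1},\qquad\beta_j=-\frac{Q_{ij}}{Q_{ii}},\qquad R_j=\frac{Q_{ij}}{\sqrt{Q_{ii}Q_{jj}}}\qquad(j\in S').
\]
Both $Q$ and $Q'$ are at most $I$. Given $X_{S'}=x_{S'}$, the variable $X_i$ is Gaussian with mean $h=\beta^\top x_{S'}$ and variance $1/Q_{ii}$. The weight is a function $w(h)$, and we must bound $L=\pi_{S'}(w^2)/\pi_{S'}(w)^2$.

The Schur complement formula $Q'_{jk}=Q_{jk}-Q_{ii}\beta_j\beta_k$ gives, for every $x$,
\begin{equation}\label{eq:schur}
(Qx)_{S'}=Q'x_{S'}-(Qx)_i\,\beta .
\end{equation}
From $Q^2\preceq Q$ we get $\sum_jQ_{ij}^2\le Q_{ii}$, and we also have $Q'_{jj}\ge1/\Sigma_{jj}\ge1/\kappa$. Consequently
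\begin{equation}\label{eq:alg}
\beta^\top\Sigma_{S'}\beta=\Sigma_{ii}-\frac1{Q_{ii}}\le\kappa,\qquad Q_{ii}|\beta|^2\le1,\qquad\sum_{j\in S'}\frac{R_j^2}{1-R_j^2}=\sum_{j\in S'}\frac{Q_{ij}^2}{Q_{ii}Q'_{jj}}\le\kappa .
\end{equation}
By \eqref{eq:bl}, $h$ has variance at most $\kappa$ under $\pi_S$ and under any truncated Gaussian with precision $Q'$.

Let $m$ and $\mu=Qm$ be the mean and force of $\pi_S$, and let $\bar\pi\propto w\,\pi_{S'}$ be its marginal on $S'$. Define
\[
\omega(h)=\log w(h)-\mu_ih,\qquad\phi(s)=\log\pi_{S'}(e^{sh}).
\]
Differentiation shows that $(\log w)'(h)$ is the conditional mean under $\pi_S$ of $(Qx)_i=Q_{ii}(x_i-h)$ given $x_{S'}$, and that $(\log w)''(h)+Q_{ii}$ is its conditional variance. By \eqref{eq:bl},
\begin{equation}\label{eq:omega}
\E_{\bar\pi}\,\omega'=0,\qquad\E_{\bar\pi}\,(\omega')^2\le Q_{ii}\le1,\qquad-Q_{ii}\le\omega''\le0 .
\end{equation}

\begin{lem}\label{lem:lin}
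For any choice of $i$, \ $\log L\le\phi(2\mu_i)-2\phi(\mu_i)+3\kappa$.
\end{lem}
\begin{proof}
Let $\tau\propto e^{\mu_ih}\pi_{S'}$, so that $\bar\pi\propto e^\omega\tau$. Then
\[
\log\pi_{S'}(w^2)\le\phi(2\mu_i)+2\sup\omega,\qquad\log\pi_{S'}(w)=\phi(\mu_i)+\E_{\bar\pi}\omega-\KL(\bar\pi\|\tau).
\]
By \eqref{eq:lsi}, \eqref{eq:alg} and \eqref{eq:omega}, $\KL(\bar\pi\|\tau)\le\kappa/2$. For any real $h_0$, concavity and \eqref{eq:omega} give
\[
\omega(h_0)-\E_{\bar\pi}\omega\le\E_{\bar\pi}[\omega'(h)(h_0-h)]=-\Cov_{\bar\pi}(\omega',h)\le\sqrt\kappa\le\kappa .
\]
\end{proof}

\subsection{One elimination step}
Let $i$ now be the choice of Algorithm \ref{alg:order}, and let $T=(|\hat\mu_i|-K)/\sqrt{Q_{ii}}$ be the minimal score.

If $T\le0$, then $|\mu_i|\le K+2$. Since $\phi(0)=0$ and $\phi''\le\kappa$, Lemma \ref{lem:lin} gives $\log L\le((K+2)^2+3)\kappa\le2K^2\kappa$.

From now on $T>0$. By minimality,
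\begin{equation}\label{eq:large}
|\mu_j|\ge K_0+1+T\sqrt{Q_{jj}}\qquad\text{for all }j\in S .
\end{equation}

\paragraph{Step 1: a truncated Gaussian with the same forces.}
Consider, for $y\in\mathbb{R}^{S'}$, the smooth function
\[
y\mapsto\mu_{S'}^\top y-\log\PP(X_{S'}+y\in B_{S'}).
\]
If $\bar y$ is the projection of $y$ on $B_{S'}$, this is at least $\mu_{S'}^\top\bar y-|\mu_{S'}||y-\bar y|+|y-\bar y|^2/(2\Lambda)$. No $\mu_j$ vanishes, $a_j$ is finite when $\mu_j>0$, and $b_j$ is finite when $\mu_j<0$. So $\mu_{S'}^\top\bar y$ is bounded below on $B_{S'}$ and tends to $+\infty$ with $|\bar y|$. The function is therefore coercive and has a minimizer $y$. The first order condition says that $\mathcal{N}(y,\Sigma_{S'})$ truncated to $B_{S'}$ has force $\mu_{S'}$.

Call this law $\nu$ and write its mean as $m_{S'}+\Delta$. By \eqref{eq:schur},
\begin{equation}\label{eq:u}
\nu\propto e^{u^\top x}\pi_{S'},\qquad u=Q'(m_{S'}+\Delta)-\mu_{S'}=\mu_i\beta+Q'\Delta .
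\end{equation}

\paragraph{Step 2: the means are close.}
Applying \eqref{eq:wall} to $\pi_S$ and to $\nu$ gives $|\Delta_j|\le1/|\mu_j|\le1/4$. By \eqref{eq:large}, Lemma \ref{lem:laplace} applies with $\theta=-4\Delta$ and $\eta=0$. It yields $\Psi_\nu(-4\Delta)\le1024|\Delta|^2/K_0^2\le|\Delta|^2$. The variational formula for relative entropy then gives
\[
\KL(\bar\pi\|\nu)\ge4|\Delta|^2-\Psi_\nu(-4\Delta)\ge3|\Delta|^2 .
\]
On the other hand, $\log(\dd\bar\pi/\dd\nu)$ equals $\omega(h)-\Delta^\top Q'x$ plus a constant, so that
\[
\KL(\bar\pi\|\nu)+\KL(\nu\|\bar\pi)=\E_{\bar\pi}\omega-\E_\nu\omega+\Delta^\top Q'\Delta .
\]
Let $h$ and $\tilde h$ be independent values of $\beta^\top x$ under $\bar\pi$ and $\nu$. By \eqref{eq:omega},
\[
\omega(\tilde h)\ge\omega(h)+\omega'(h)(\tilde h-h)-\tfrac12Q_{ii}(\tilde h-h)^2 .
\]
The middle term has expectation $-\Cov_{\bar\pi}(\omega',h)$, which is nonnegative because $\omega'$ is nonincreasing. With \eqref{eq:alg},
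\[
\E_{\bar\pi}\omega-\E_\nu\omega\le\tfrac12Q_{ii}\big(2\kappa+(\beta^\top\Delta)^2\big)\le\kappa+\tfrac12|\Delta|^2 .
\]
Altogether $3|\Delta|^2\le\kappa+\frac32|\Delta|^2$, and so $|\Delta|^2\le\kappa$.

\paragraph{Step 3: the nearest facet.}
By \eqref{eq:u}, $\phi(s)$ and $\Psi_\nu(s\beta-u)$ differ by an affine function of $s$. Since $\phi(0)=0$ and $\Psi_\nu\ge0$,
\[
\phi(2\mu_i)-2\phi(\mu_i)\le\Psi_\nu(\mu_i\beta-Q'\Delta)+\Psi_\nu(-\mu_i\beta-Q'\Delta).
\]
Write $\mu_i=s+r$ with $s=\operatorname{sign}(\hat\mu_i)T\sqrt{Q_{ii}}$, so that $|r|\le K+2$. Let $\theta=s\beta$. Then $|\theta_j|=T\sqrt{Q_{jj}}\,|R_j|$, and \eqref{eq:large} gives both
\[
|\theta_j|\le|\mu_j|-K_0\qquad\text{and}\qquad|\theta_j|\le|R_j|\,|\mu_j| .
\]
Apply Lemma \ref{lem:laplace} to $\pm\theta$, with $\eta=\pm r\beta-Q'\Delta$, and add the two bounds. The cross terms cancel, and we find
\[
\phi(2\mu_i)-2\phi(\mu_i)\le128\sum_{j\in S'}\frac{R_j^2}{1-R_j^2}+r^2\beta^\top\Sigma_{S'}\beta+\Delta^\top Q'\Delta\le\big(129+(K+2)^2\big)\kappa .
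\]
By Lemma \ref{lem:lin}, $\log L\le(132+(K+2)^2)\kappa$. This is at most $2K^2\kappa$ because $K\ge35$. The argument applies to each set $S_t$, and Theorem \ref{thm:main} follows.\hfill$\square$

\section{Proof of Theorem \ref{thm:smc}}\label{app:smc}
We first show that, for $X'\sim\pi_S$,
\begin{equation}\label{eq:mix}
\|P_S^N(x,\cdot)-\pi_S\|_{\mathrm{TV}}\le e^{-(N-1)/\Lambda}\,\E|x-X'| .
\end{equation}
Any quantile of $\mathcal{N}(y,1)$ truncated to $[a,b]$ is nondecreasing in $y$. After subtracting $y$ it becomes a quantile of $\mathcal{N}(0,1)$ truncated to $[a-y,b-y]$, which is nonincreasing in $y$. It is therefore $1$-Lipschitz in $y$. Run chains from $x$ and $X'$ with the same Gaussian noises and the same uniforms, using the inverse cdf method. Each step multiplies their distance by at most $\|AA^\top\|\le1-1/\Lambda$. At the last step, the total variation distance between the two Gaussian laws of $\zeta$ is at most the distance between the states. This proves \eqref{eq:mix}.

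\paragraph{Part (a).}
For the current set $S$, compute the minimizer $x^*$ of $x^\top Qx$ on $B_S$. Integration by parts gives $\E[(X'-x^*)^\top QX']\le|S|$, because all boundary terms are nonpositive. Optimality gives $(X'-x^*)^\top Qx^*\ge0$. Hence $\E|X'-x^*|^2\le\Lambda d$. By \eqref{eq:mix}, a chain started at $x^*$ is within $1/12$ of $\pi_S$ after $1+\lceil\Lambda\log(12\sqrt{\Lambda d})\rceil$ steps.

Under $\pi_S$ the variable $(Qx)_j$ has mean $\mu_j$ and variance at most $1$, by \eqref{eq:bl}. Its value at the end of the chain is thus within $2$ of $\mu_j$ with probability at least $1-\frac14-\frac1{12}=\frac23$. Let $\hat\mu_j$ be the median over $\lceil18\log(d^2/\delta)\rceil$ independent chains. By Hoeffding's inequality it fails with probability at most $\delta/d^2$, conditionally on the earlier stages. There are at most $d^2$ estimates, and a union bound concludes. The matrix inversions and factorizations cost $\mathcal{O}(d^4)$ in all.

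\paragraph{Part (b).}
We couple the algorithm with its version with perfect moves, as in \citet{MMS23} and \citet{LCV26}. In the latter, Chebyshev's inequality gives $\PP(\hat p_t<p_t/2)\le4L/M$. Moreover, any particle $\tilde x$ obtained after resampling and extension satisfies
\[
\E\big[f(\tilde x);\ \hat p_t\ge p_t/2\big]\le\frac{2}{p_t}\,(\pi_{t-1}\otimes q_t)(w_tf)=2\pi_t(f)\qquad\text{for all }f\ge0 .
\]
As long as the two versions agree, couple each moved particle maximally with its fresh draw. Take for $f$ the right side of \eqref{eq:mix}. By \eqref{eq:bl}, two independent draws from $\pi_t$ are at mean distance at most $\sqrt{2\kappa d}$. The probability that the two versions ever differ is therefore at most
\[
\frac{4Ld}{M}+2Md\sqrt{2\kappa d}\;e^{-(N-1)/\Lambda}\le\frac\delta3+\frac\delta2 .
\]
With perfect moves, \eqref{eq:ideal} bounds the relative variance by $2Ld/M$. So the relative error exceeds $\varepsilon$ with probability at most $\delta/6$.\hfill$\square$

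\section{Proofs for Section \ref{sec:ext}}\label{app:ext}
We keep the notation of Section \ref{app:lin}, with $n=|S'|$. We use the following fact twice. If an interval contains $0$, then translating it at most doubles its mass under a centered Gaussian. Indeed the centered interval of the same length has the largest mass, and the given interval contains one of its two halves.

\paragraph{Proof of Proposition \ref{prop:mode}.}
Put $y=x-x^*$. Optimality of $x^*$ gives $\lambda_jy_j\ge0$ on the box, for every $j$. By the choice of $i$ we have $|\lambda_i\beta_j|\le|R_j||\lambda_j|$. Also $1-|R_j|\ge(1-R_j^2)/2=Q'_{jj}/(2Q_{jj})\ge1/(2\kappa)$. Hence, on $\Omega=B_{S'}-x^*_{S'}$,
\begin{equation}\label{eq:cone}
(\lambda_{S'}\pm\lambda_i\beta)^\top y\ge\lambda_{S'}^\top y/(2\kappa).
\end{equation}
With $z=\beta^\top y$, the weight is proportional to $e^{\lambda_iz}k(z)$, where
\[
k(z)\propto\int g(s)\,e^{-Q_{ii}(s-z)^2/2}\,\dd s,\qquad k(0)=1,
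\]
and $g(s)$ equals $e^{-\lambda_is}$ on $[a_i-x_i^*,b_i-x_i^*]$ and $0$ elsewhere. The nonempty upper level sets of $g$ are intervals containing $0$, so $k\le2$. For the same reason, the density proportional to $g(s)e^{-Q_{ii}s^2/2}$ has second moment at most $1/Q_{ii}$. Jensen's inequality then gives
\[
k(z)\ge\exp\big(-\sqrt{Q_{ii}}\,|z|-\tfrac12Q_{ii}z^2\big)\ge\exp\big(-\tfrac12-Q_{ii}z^2\big).
\]

By \eqref{eq:schur}, $Q'x^*_{S'}=\lambda_{S'}+\lambda_i\beta$. So $L=J_0J_2/J_1^2$, where
\[
J_p=\int_\Omega k(z)^p\exp\Big(-\big(\lambda_{S'}+(1-p)\lambda_i\beta\big)^\top y-\tfrac12y^\top Q'y\Big)\dd y .
\]
Let $J=\int_\Omega\exp(-\lambda_{S'}^\top y/(2\kappa)-\frac12y^\top Q'y)\,\dd y$. By \eqref{eq:cone}, $J_0\le J$ and $J_2\le4J$. By the Cauchy-Schwarz inequality and \eqref{eq:alg}, $Q_{ii}z^2\le(Q_{ii}\Sigma_{ii}-1)\,y^\top Q'y\le(\kappa-1)\,y^\top Q'y$. Thus
\[
J_1\ge e^{-1/2}\int_\Omega\exp\big(-\lambda_{S'}^\top y-\kappa\,y^\top Q'y\big)\dd y\ge e^{-1/2}(2\kappa)^{-n}J ,
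\]
where we substituted $y=y'/(2\kappa)$ and used $\Omega\subset2\kappa\Omega$. We conclude that $L\le4e(2\kappa)^{2n}$.\hfill$\square$

\paragraph{Proof of Corollary \ref{cor:ghk}.}
Let $\Pi_t=\pi_t\otimes q_{t+1}\otimes\dots\otimes q_d$, so that $\Pi_0$ is the GHK proposal and $\Pi_d=\pi_d$. Since $\dd\Pi_t/\dd\Pi_{t-1}=w_t/p_t$, the Cauchy-Schwarz inequality gives $\Pi_t(E)^2\le L_t\,\Pi_{t-1}(E)$ for every set $E$. By iteration,
\begin{equation}\label{eq:chain}
\pi_d(E)\le L(\sigma)\,\Pi_0(E)^{2^{-d}} .
\end{equation}
Let $W=Z^{-1}\prod_tw_t=\dd\pi_d/\dd\Pi_0$. Markov's inequality and \eqref{eq:chain} give $\E_{\Pi_0}[W;W>u]\le L(\sigma)u^{-2^{-d}}$. The part of $W$ below $u$ has variance at most $u$. Hence $\E|\hat Z/Z-1|\le\sqrt{u/M}+2L(\sigma)u^{-2^{-d}}$, and we take $u=\sqrt M$.\hfill$\square$

\paragraph{Proof of Proposition \ref{prop:sym}.}
The choice of $i$ gives $|\beta_j|b_j=|R_j|\,b_j\sqrt{Q_{jj}/Q_{ii}}\le b_i$, so $|h|\le nb_i$ on the box. Under $\pi_{S'}$ the law of $h$ is symmetric and log-concave. Therefore $\pi_{S'}(|h|\le b_i)\ge1/n$. When $|h|\le b_i$ the interval $[-b_i-h,b_i-h]$ contains $0$, so $w(h)\ge\frac12\sup w$. It follows that $\sup w\le2n\,\pi_{S'}(w)$.\hfill$\square$

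\section{Proofs of the lower bounds}\label{app:lower}
The examples are written in their natural scale, without the normalization \eqref{eq:norm}.

\paragraph{Proof of Proposition \ref{prop:gge}.}
Let $d=2n+1$. Take independent Gaussian pairs $(U_k,U_k')$ with unit variances and correlation $-1/2$, and an independent standard Gaussian $\xi$. The variables are $U_1,U_1',\dots,U_n,U_n',H$, where
\[
H=\frac1{\sqrt n}\sum_{k=1}^nY_k+\xi,\qquad Y_k=U_k-1.1\,U_k' .
\]
The linear map which replaces $\xi$ by $H$ has bounded norm, and so does its inverse. Hence $\Lambda\le C$.

We claim that the rule selects the variables in the listed order. Suppose that $k-1$ pairs have been selected and that the conditional mean of $H$ is nonnegative. All remaining pair variables have probability $1/2$, and $H$ has probability at least $1/2$. So $U_k$ is selected and fixed at $u=\sqrt{2/\pi}$. This raises the conditional mean of $H$ and makes that of $U_k'$ negative, so $U_k'$ comes next. It is fixed at a value $u'\le(\sqrt3/2)u$, since a truncated Gaussian mean increases with the location parameter. As $u-1.1u'>0$, the conditional mean of $H$ remains nonnegative. This proves the claim.

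Under $\pi_{d-1}$ the $Y_k$ are i.i.d. and nondegenerate, with finite exponential moments. By the symmetry between $U_k$ and $U_k'$ their mean is $-\alpha$ for some $\alpha>0$. The last weight is $w_d=\Phi(\sqrt n\,\bar Y)$, where $\bar Y$ is their average. The Cram\'er rate function at $-\alpha+s$ is $\mathcal{O}(s^2)$, so for small $s>0$
\[
\liminf_n\frac1n\log p_d\ge-\frac{(\alpha-s)^2}{2}-\mathcal{O}(s^2).
\]
Thus $p_d\ge\exp(-n(\alpha^2/2-3c_1))$ for some $c_1>0$ and all large $n$.

Choose $s'\in(0,\alpha)$ with $(\alpha-s')^2/2\ge\alpha^2/2-c_1$. The event $\bar Y>-\alpha+s'$ has probability at most $e^{-c_2n}$ for some $c_2>0$, and outside it $w_d\le e^{-2c_1n}p_d$. The Cauchy-Schwarz inequality gives $L_d\ge(1-e^{-2c_1n})^2e^{c_2n}$. With perfect moves, $\hat p_d\le e^{-2c_1n}p_d$ except with probability $Me^{-c_2n}$. By Markov's inequality, $\prod_{t<d}(\hat p_t/p_t)\le e^{c_1n}$ except with probability $e^{-c_1n}$. The result follows.\hfill$\square$

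\paragraph{Proof of Proposition \ref{prop:sharp}.}
Let $n=\min(d,\lfloor\kappa\rfloor)$, $s=(\kappa-1)/(n-1)\ge1$ and $r=s/(1+s)$. Take $n$ variables with precision matrix $(1-r)I+r\one\one^\top$; the case $r=1/2$ is a standard test matrix \citep{Botev17}. The smallest eigenvalue of their correlation matrix is $(1-r)/(1+r(n-2))=1/\kappa$. Add $d-n$ independent variables, which play no role, and let $B=[\gamma,\infty)^d$.

Consider the step at which the last of the $n$ dependent variables enters, and put $\lambda=\gamma(1+r(n-1))$. By \eqref{eq:schur}, the other $n-1$ variables $y_j=\lambda(x_j-\gamma)$ have density proportional to $\exp(-(1-r)\sum_jy_j-y^\top Q'y/(2\lambda^2))$ on the positive orthant. The weight satisfies
\[
1\ge\frac{w}{\Phi(-\lambda)}=\frac{\Phi(-\lambda-r\sum_jy_j/\lambda)}{\Phi(-\lambda)}\longrightarrow e^{-r\sum_jy_j}\qquad(\gamma\to\infty).
\]
By dominated convergence the relative second moment tends to
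\[
(1-r^2)^{-(n-1)}=\Big(1+\frac{s^2}{1+2s}\Big)^{n-1}\ge(1+s/3)^{n-1}.
\]
If $n=\lfloor\kappa\rfloor$, the logarithm of this limit is at least $\frac\kappa3\log\frac43>\frac\kappa{11}\ge\frac d{11}\log(1+\kappa/d)$. If $n=d$, then $s\ge\kappa/d$ and the logarithm is at least $\frac d6\log(1+\kappa/d)$.\hfill$\square$

\paragraph{Proof of Proposition \ref{prop:nomove} and of Example \ref{ex:three}.}
A particle filter returns weighted particles $(W^m,x^m)$ with $\hat Z=\sum_mW^m$ and $\E\sum_mW^mf(x^m)=Z\pi_d(f)$. Their first coordinates are copies of $M$ initial draws from $\pi_1$. If none of these draws falls in a set $E\subset\mathbb{R}$, then all of $\hat Z$ comes from particles with $x_{\sigma(1)}\notin E$. A union bound and Markov's inequality give
\begin{equation}\label{eq:first}
\PP(\hat Z\ge Z/2)\le M\pi_1(E)+2\pi_d(x_{\sigma(1)}\notin E).
\end{equation}

In Proposition \ref{prop:nomove}, let $y=\gamma(x_{\sigma(1)}-\gamma)$. As $\gamma\to\infty$, the law of $y$ tends to the exponential law of rate $1$ under $\pi_1$. Under $\pi_d$ it tends to the exponential law of rate $2/(d+1)$, because $\Sigma^{-1}\one=\frac2{d+1}\one$. Take $E=\{y\ge(d+1)/20\}$. The two probabilities on the right of \eqref{eq:first} tend to $e^{-(d+1)/20}$ and $1-e^{-1/10}<1/10$, which proves the proposition.

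In Example \ref{ex:three}, take $E=[1.15\gamma,\infty)$. Then $\pi_1(E)\le e^{-c\gamma^2}$. Given $X_2,X_3\ge\gamma$ we have $X_1\ge1.2\gamma+\sqrt{0.28}\,\xi$, and conditioning further on $X_1\ge1.1\gamma$ only makes $E$ more likely. So $\pi_3(x_1\notin E)\le e^{-c\gamma^2}$. The two claims follow from \eqref{eq:chain} and \eqref{eq:first}.\hfill$\square$

\end{document}
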